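# The Optimal Hidden Dimension for Learning Chaotic Dynamics with 3DVAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levine and Stuart learn partially observed dynamics by adjoining hidden variables to a differential equation, assimilating data with the constant-gain 3DVAR filter, and minimizing forecast error jointly over the vector field and the gain. We ask how many hidden variables this objective needs in order to match the Bayes-optimal forecast, to leading order in small noise. For chaotic systems the answer is not the true number.

First, we prove that it suffices to add one variable per positive Lyapunov exponent, or one per observed component if that is fewer. The models we construct contain the true dynamics exactly. They are time-periodic in the first case and autonomous in the second.

Secondly, we prove a lower bound that does not depend on the architecture. If the invariant measure has dimension greater than that of a hypersurface, the true hidden dimension is always too small. The two bounds then coincide for scalar observations, for systems with one positive exponent, and in general under an algebraic nondegeneracy condition.

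Finally, we verify all hypotheses for the Lorenz '63 system observed in its first component. Its two true hidden variables leave a fixed relative loss, whatever the vector field and gain. Three are necessary and sufficient to remove that loss.

## 1. Introduction

### 1.1. Background and Literature Review

Model error with memory can be represented by coupling the observed variable $x\in\mathbb R^{d_x}$ to a learned hidden variable $r\in\mathbb R^{d_r}$. Levine and Stuart [19] show that such models are universal approximators once $d_r$ reaches the dimension $d_y$ of the true hidden variable. They train the models through a 3DVAR filter, whose constant gain is learned along with the dynamics. For Lorenz '63 they take $d_r=d_y=2$ as the correct choice, and they raise the problem of finding the smallest adequate $d_r$ [19, §6.3.1].

In this procedure one vector field has two jobs: it generates the forecast, and it processes the noise. Approximation theory addresses only the first. We determine the dimension required by the second.

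#### 1.1.1. Learning Through a Filter

Differentiating through a filter to learn dynamics is developed in [9, 19] and unified in [1]. For known dynamics and noise variance $\gamma^2$, mean-square errors of size $O(\gamma^2)$ are proved for 3DVAR in [17] and for the optimal filter in [21]. Assimilation with learned surrogates is analyzed in [20]. These are upper bounds, and they do not separate a constant gain from an optimal one.

#### 1.1.2. The Dimension of Recurrent Models

Sufficiently large recurrent networks approximate Bayesian filters [7] and reconstruct the state of observable systems [2]. Rank conditions bound the dimension of exact realizations from below [15], and extra dimensions remove topological obstructions for neural ODEs [13]. The obstruction found here is statistical, and it persists when the model can represent the dynamics exactly. We know of no earlier lower bound of this kind.

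#### 1.1.3. Sources of Our Methods

The collapse of the Kalman covariance onto the unstable subspace is known from [8, 22]. Duncan's identity [12] links filtering error to information. Its consequences for unstable systems, and related information bounds for chaotic signals, appear in [10, 14, 24]. Sections 7.1 and 7.3 adapt these ideas to supply a benchmark, and we do not count the benchmark among our contributions. From observer design we borrow the ideas of low-pass filtering the innovation [4] and of uniting a local observer with a global one [5]. Here both must be done within a smooth model that has no variable to spare.

### 1.2. Our Contributions

Let $d_u$ be the number of positive Lyapunov exponents.

1. We construct models with $d_r=d_y+\min(d_x,d_u)$ for which 3DVAR forecasts are arbitrarily close to Bayes optimal in small noise (Theorem 4.1).
2. We prove that below an explicit dimension all models of bounded complexity lose a fixed amount, which does not depend on the complexity bound (Theorem 4.2).
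3. We evaluate that dimension and give conditions under which the two bounds agree (Theorem 4.3 and Corollary 4.4).
4. We settle the question for Lorenz '63 at the classical parameters (Theorem 5.1).

Sections 2 and 3 define the system and the learning problem. Section 4 states contributions 1–3 and outlines the arguments, and Section 5 gives contribution 4. The general proofs are in the Appendix.

## 2. Dynamical Systems Setting

### 2.1. Partially Observed Systems

Let $v=(x,y)\in\mathbb R^d$, where $d=d_x+d_y$. The signal and the data satisfy

$$\dot v=F(v),\qquad dz=Hv\,dt+\gamma\,dW,\qquad v(0)\sim\mu,\quad z(0)=0.\tag{2.1}$$

Here $W$ is a standard Brownian motion independent of $v(0)$, and $\gamma\in(0,1]$. On every state space, $H$ denotes projection onto the first $d_x$ coordinates. We write $\Phi_t$ for the flow of $F$.

**Assumption 1.** $F$ is smooth, with bounded first and second derivatives. The probability measure $\mu$ is invariant and ergodic, with compact support $\mathcal A$. For some $\kappa,\alpha>0$,

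$$\langle e,F(v+e)-F(v)\rangle\le\kappa|He|^2-\alpha|e|^2\qquad(v\in\mathcal A,\ e\in\mathbb R^d).\tag{2.2}$$

**Assumption 2.** The measure $\mu$ has $d_u\ge1$ positive Lyapunov exponents, counted with multiplicity. Their sum equals its entropy $h$; that is, $\mu$ is an SRB measure.

**Assumption 3.** For some $\ell>0$ and $\mu$-a.e. $v$, the map $\xi\mapsto(HD\Phi_t(v)\xi)_{0\le t\le\ell}$ is injective.

*Remark 2.1.* Inequality (2.2) is the usual condition under which 3DVAR synchronizes [17]. The bounds on derivatives cost nothing. If a smooth $F$ satisfies (2.2), then so does $\chi F-2\alpha(1-\chi)\,\mathrm{id}$ for any cutoff $0\le\chi\le1$ equal to one on a large enough ball. This change does not affect the data. $\square$

### 2.2. Two Integers Attached to the System

Let $d_\mu$ be the least integer $j$ such that $\mu$ gives positive mass to a set of finite $j$-dimensional Hausdorff measure. Then $d_\mu\le d$, with equality if every set of positive measure has Hausdorff dimension greater than $d-1$.

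For the second integer, let the columns of $U$ be a basis of the unstable Oseledets space $E^u(v)$. Define

$$\Gamma=\int_{-\infty}^0\big(HD\Phi_t(v)U\big)^T\big(HD\Phi_t(v)U\big)\,dt,\qquad P(v)=U\Gamma^{-1}U^T,\qquad S(v)=HP(v)H^T.\tag{2.3}$$

Section 7.1 shows that $P$ is well defined and bounded. It is the Kalman covariance along the orbit, and $S$ is the block of the Kalman gain that acts on $x$. Set

$$k_*=\min\Big\{\operatorname*{ess\,sup}_v\ \operatorname{rank}\big(L_1S(v)-L_2\big)\ :\ [L_1\ L_2]\in\mathbb R^{d_x\times2d_x}\text{ has rank }d_x\Big\}.\tag{2.4}$$

When $L_1=I$, this is the rank by which $S$ differs from a constant gain. Singular $L_1$ account for gains that tend to infinity.

## 3. Statistical Learning Through 3DVAR

A *model* with hidden dimension $d_r$ is a pair $(f,K)$. It consists of a $C^2$ vector field $f(u,t)$ of linear growth on $\mathbb R^{d_x+d_r}$ and a constant gain $K\in\mathbb R^{(d_x+d_r)\times d_x}$. Any known mechanistic term is included in $f$. The models of [19] are autonomous; we allow time dependence as well.

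Let $\Phi^f_{t,t'}$ be the flow of $f$. The 3DVAR filter and its forecast at lead time $s$ are

$$d\hat u=f(\hat u,t)\,dt+K(dz-H\hat u\,dt),\quad\hat u(0)=0,\qquad\hat x(t,s)=H\Phi^f_{t+s,t}(\hat u(t)).\tag{3.1}$$

Fix a probability measure $\varrho$ on an interval $[0,\tau]$, with $0$ in its support. Define the seminorm

$$\|Y\|_*^2=\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int\mathbb E|Y(t,s)|^2\,\varrho(ds)\,dt.$$

For uniform $\varrho$, the quantity $\|\hat x(t,s)-x(t+s)\|_*^2$ is the expectation of the objective (4.7) of [19], averaged over long assimilation times and with its model-independent noise term removed. For $\varrho=\delta_0$ it is the filtering error in $x$.

Let $\mathbb E_t$ denote expectation given the data up to time $t$. The Bayes forecast is $\pi(t,s)=\mathbb E_t\,x(t+s)$, and

$$\mathbb E|\hat x(t,s)-x(t+s)|^2=\mathbb E|\pi(t,s)-x(t+s)|^2+\mathbb E|\hat x(t,s)-\pi(t,s)|^2.\tag{3.2}$$

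The *excess risk* of the model is therefore $R_\gamma(f,K)=\|\hat x-\pi\|_*^2$.

The trained model may depend on the noise level. We call a family $(f_\gamma,K_\gamma)$ *regular* if the following hold uniformly in $\gamma$ and $t$:

- $K_\gamma$ is bounded, and $|f_\gamma(u,t)|\le C(1+|u|)$;
- the first and second derivatives of $f_\gamma$ are bounded on bounded sets of $u$;
- $\mathbb E|\hat u(t)|^2$ is bounded.

The first two conditions hold for any fixed tanh or GeLU architecture with bounded weights and gains. The third is stability of the filter. Our object of study is

$$\mathcal E(d_r)=\inf_{\text{regular families}}\ \liminf_{\gamma\to0}\ \gamma^{-2}R_\gamma(f_\gamma,K_\gamma).\tag{3.3}$$

The infimum runs over all architectures and all values of the bounds. Restricting it to autonomous families defines $\mathcal E_{\rm aut}(d_r)\ge\mathcal E(d_r)$. Both functions are nonincreasing, since one may adjoin variables with $\dot r=-r$.

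For the true model $(F,\kappa H^T)$, inequality (2.2) and Itô's formula show that the filter $\bar v$ satisfies

$$\mathbb E|\bar v(t)-v(t)|^2\le C(e^{-2\alpha t}+\gamma^2).\tag{3.4}$$

Hence $\mathcal E_{\rm aut}(d_y)<\infty$, and the Bayes risk is $O(\gamma^2)$. A positive value of $\mathcal E(d_r)$ is thus a fixed *relative* loss.

## 4. Underpinning Theory

### 4.1. Sufficient Dimension

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, let $k\in\{d_x,d_u\}$, and let $\varepsilon>0$. There is a smooth model $(f,K)$ with $d_r=d_y+k$, regular and independent of $\gamma$, such that*

$$\limsup_{\gamma\to0}\gamma^{-2}R_\gamma(f,K)\le\varepsilon.$$

*The gain is a multiple of $H^T$. The vector field is autonomous if $k=d_x$ and time-periodic otherwise. It has a globally exponentially attracting invariant manifold on which it reduces to $\dot v=F(v)$.*

The proof occupies Sections 7.1–7.3. The extra variables $q$ decay at a fast rate $\beta$, so during assimilation $\beta q$ follows the innovation. A coupling term $\beta B(v)q$ then acts as a state-dependent gain, and it disappears once the forecast begins. The Kalman gain has rank at most $d_u$, so $d_u$ such variables can carry it. The gain is stabilized globally by varying $B$ slowly with $\log|q|$.

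### 4.2. Necessary Dimension

**Theorem 4.2.** *Let Assumptions 1–3 hold. If $d_x+d_r<d_\mu$, then $\mathcal E(d_r)=\infty$. If $d_x+d_r<d_\mu+k_*$, then $\mathcal E(d_r)>0$.*

The proof is in Section 7.4. A model that tracks the signal must spend $d_\mu$ tangent directions on reproducing true perturbations. If a kick $K\zeta$ lies among those directions, optimality forces $HK\zeta=S(v)\zeta$. The rank of $S(v)-HK$ is therefore at most the number of directions left over.

Call $S$ *nondegenerate* if every polynomial that vanishes at $S(v)$ for a.e. $v$ vanishes on all symmetric matrices of rank at most $\min(d_x,d_u)$.

**Theorem 4.3.** *Under Assumptions 1 and 2,*

$$1\le k_*\le\min(d_x,d_u),\qquad d_\mu\ge d_u+2.$$

*If $S$ is nondegenerate, then $k_*=\min(d_x,d_u)$.*

The proof is in Section 7.5. Its main point is that $S$ can never be constant. If it were, a coordinate of $x$ would solve an eikonal equation on unstable manifolds, and so would be unbounded.

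### 4.3. The Threshold

Combining the three theorems with (3.4) gives the following.

**Corollary 4.4.** *Let Assumptions 1–3 hold, with $d_\mu=d$. Then $\mathcal E(d_y)>0$. Suppose also that $d_x=1$, or $d_u=1$, or $S$ is nondegenerate. Then*

$$\mathcal E(d_r)\ \begin{cases}=\infty,&d_r<d_y,\\ \in(0,\infty),&d_y\le d_r<d_y+\min(d_x,d_u),\\ =0,&d_r\ge d_y+\min(d_x,d_u).\end{cases}$$

*If moreover $d_x\le d_u$, the same holds for $\mathcal E_{\rm aut}$.*

*Remark 4.5.* When $d_u<d_x$, a time-periodic model becomes autonomous on adjoining one circle-valued phase. $\square$

*Remark 4.6.* In [19, §6.4], embedding the true dynamics in a larger system is shown to risk an unstable invariant manifold. The embedding in Theorem 4.1 is stable. Under the hypotheses of Corollary 4.4, some enlargement is required to minimize the objective. $\square$

## 5. The Lorenz '63 System

Consider

$$\dot v_1=10(v_2-v_1),\qquad\dot v_2=28v_1-v_2-v_1v_3,\qquad\dot v_3=-\tfrac83v_3+v_1v_2,$$

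with its physical measure $\mu$.

**Theorem 5.1.** *If only $v_1$ is observed, then*

$$\mathcal E_{\rm aut}(d_r)=\infty\ \ (d_r\le1),\qquad0<\mathcal E_{\rm aut}(2)<\infty,\qquad\mathcal E_{\rm aut}(d_r)=0\ \ (d_r\ge3).$$

*For any set of observed components that includes $v_1$, we have $\mathcal E(d_r)=0$ if and only if $d_x+d_r\ge4$.*

In particular, a model with memory outperforms all regular Markovian families even when the whole state is observed.

*Proof.* The attractor is singular-hyperbolic [23]. Its physical measure is therefore ergodic, has exactly one positive exponent, and satisfies the entropy formula [3, Theorem B, Corollaries 2 and 4]. Direct calculation gives

$$\langle e,F(v+e)-F(v)\rangle=-10e_1^2-e_2^2-\tfrac83e_3^2+(38-v_3)e_1e_2+v_2e_1e_3.$$

Young's inequality yields (2.2) with $\alpha=1/2$. By Remark 2.1, Assumptions 1 and 2 hold. Theorem 4.3 then gives $k_*=1$ and $d_\mu=3$.

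Suppose a solution $\xi$ of the linearized equation has $\xi_1\equiv0$ on $[0,1]$. The three equations give, in turn, $\xi_2\equiv0$, $v_1\xi_3\equiv0$ and $\dot\xi_3=-\frac83\xi_3$. So $\xi=0$ unless $v_1\equiv0$, in which case the orbit lies on the $v_3$-axis. That axis is $\mu$-null because $d_\mu=3$. Thus Assumption 3 holds, and Corollary 4.4 applies. $\square$

## 6. Conclusions

Training through a constant-gain filter asks the hidden state to represent the optimal gain as well as the dynamics. In the setting of Corollary 4.4 this costs exactly $\min(d_x,d_u)$ further variables. Choosing $d_r$ by the minimized forecast loss will therefore overestimate the physical dimension, given ample data, expressive models and small noise.

Several questions remain open. The bounds need not meet when $d_\mu<d$ or when $S$ is degenerate, and we do not know whether the phase in Remark 4.5 can be removed. The lower bound does not cover families whose complexity diverges as $\gamma\to0$. The models in Theorem 4.1 are general smooth vector fields and are stiff; we make no claim that gradient descent on a given network finds them.

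## 7. Appendix

Write $A=DF$, and use the Frobenius norm for matrices. A dot denotes differentiation along the true orbit. For matrix fields $M$ and $G$, set

$$\mathcal D(M,G)=\dot M+M(A-GH)+(A-GH)^TM.$$

Linearizing (2.2) gives

$$\mathcal D(I,\kappa H^T)\le-2\alpha I\quad\text{on }\mathcal A.\tag{7.1}$$

Constants $C_0$ depend only on the true system, $\tau$ and $\ell$. Constants $C_\delta$ may also depend on the parameter $\delta$ introduced next.

### 7.1. The Kalman Benchmark

**Lemma 7.1.** *For $\delta\in(0,1]$ there is a continuous symmetric field $Q_\delta\ge C_0^{-1}I$ on $\mathcal A$, continuously differentiable along orbits, such that $P_\delta=Q_\delta^{-1}$ and $G_\delta=P_\delta H^T$ satisfy*

$$\mathcal D(Q_\delta,G_\delta)=-H^TH-\delta Q_\delta^2.\tag{7.2}$$

*As $\delta\downarrow0$, the field $P_\delta$ decreases at every point, and its limit equals $P$ almost everywhere. Moreover $\int\operatorname{tr}S\,d\mu=2h$.*

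*Proof.* Along the orbit of $v\in\mathcal A$, define

$$I_\delta(\zeta)=\int_{-\infty}^0\big(|H\zeta|^2+\delta^{-1}|\dot\zeta-A\zeta|^2\big)\,dt,\qquad\zeta\in H^1(-\infty,0).$$

Integrating $\frac d{dt}|\zeta|^2$ and using (7.1) gives

$$|\zeta(0)|^2+\|\zeta\|_{H^1}^2\le C_0I_\delta(\zeta).\tag{7.3}$$

Define $\xi^TQ_\delta(v)\xi=\min\{I_\delta(\zeta):\zeta(0)=\xi\}$. By (7.3) and the trial path $e^t\xi$, we have $C_0^{-1}I\le Q_\delta\le C_\delta I$. Dynamic programming for this linear-quadratic problem gives the Riccati equation

$$\dot Q_\delta=-Q_\delta A-A^TQ_\delta+H^TH-\delta Q_\delta^2,$$

which is (7.2). It also shows that minimizers solve $\dot\zeta=(A+\delta Q_\delta)\zeta$.

Along a minimizer, $\frac d{dt}\zeta^TQ_\delta\zeta\ge\delta|Q_\delta\zeta|^2$. So $\zeta$ and $\dot\zeta$ decay exponentially as $t\to-\infty$, uniformly in $v$. Using the minimizer at each of two nearby points as a trial path at the other proves that $Q_\delta$ is continuous.

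Clearly $Q_\delta$ increases as $\delta\downarrow0$. Let $E(v)$ be the space of $\xi$ for which $D\Phi_t(v)\xi\in L^2(-\infty,0)$. By (7.3) and weak compactness in $H^1$,

$$\lim_{\delta\to0}\xi^TQ_\delta\xi=\int_{-\infty}^0|HD\Phi_t\xi|^2dt\ge C_0^{-1}|\xi|^2\qquad(\xi\in E(v)),\tag{7.4}$$

and the limit is infinite for other $\xi$. Hence $\lim P_\delta$ is given by (2.3) with $E$ in place of $E^u$.

We have $E^u\subset E$. For the converse, take $0\ne\xi\in E(v)$ and put $\phi(t)=\int_{-\infty}^t|D\Phi_{t'}\xi|^2dt'$. Then $\phi'(t)/\phi(t)\ge c(\Phi_tv)$, where $c(v)>0$ is the minimum of $\phi'(0)/\phi(0)$ over unit vectors in $E(v)$. By the ergodic theorem, $\phi$ decays exponentially in backward time for a.e. $v$. Since $|D\Phi_t\xi|^2\le C_0\phi(t)$, it follows that $\xi\in E^u(v)$.

Finally, let $U(t)=D\Phi_t(v)U$, and let $\Gamma(t)$ be the integral in (2.3) with upper limit $t$. Then

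$$P(\Phi_tv)=U(t)\Gamma(t)^{-1}U(t)^T,\qquad\frac d{dt}\log\det\Gamma(t)=\operatorname{tr}S(\Phi_tv).$$

The ratio $\det\Gamma(t)/\det(U(t)^TU(t))$ is a positive measurable function of $\Phi_tv$. Integrate, divide by $t$, and let $t\to\infty$ along returns to a set where the logarithm of this ratio is bounded. The ergodic and Oseledets theorems, with Assumption 2, give $\int\operatorname{tr}S\,d\mu=2h$. $\square$

With coefficients evaluated at $v(t)$, define the linearized error and forecast

$$d\eta=(A-G_\delta H)\eta\,dt+G_\delta\,dW,\quad\eta(0)=0,\qquad x_\delta(t,s)=x(t+s)+\gamma HD\Phi_s(v(t))\eta(t).\tag{7.5}$$

Given $v(0)$, the process $\eta$ is Gaussian. Apply Itô's formula to $\eta^TQ_\delta\eta$ and use (7.2). This shows that each moment of $\eta(t)$ is bounded uniformly in $t$, and that

$$\|H\eta\|_*^2\le\int\operatorname{tr}(HP_\delta H^T)\,d\mu\longrightarrow2h\qquad(\delta\to0).\tag{7.6}$$

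### 7.2. Construction of the Model

Put $\nu=\delta+\|(P_\delta^{1/2}-P^{1/2})H^T\|_{L^2(\mu)}$. By Lemma 7.1, $\nu\to0$ as $\delta\to0$. We take $\delta$ small enough that $\nu\le1/2$.

**Lemma 7.2.** *For $k\in\{d_x,d_u\}$ there is a regular model, independent of $\gamma$ and with the structure stated in Theorem 4.1, such that $\|\hat x-x_\delta\|_*^2\le C_0\nu\gamma^2$ for all small $\gamma$ and every $\varrho$.*

*Proof. Step 1: a path of stabilizing gains.* Fix $\kappa_0\in(0,1]$, small depending on $\delta$. Choose a smooth positive definite field $\tilde Q$ on $\mathbb R^d$ that is constant outside a compact set and uniformly close to $Q_\delta$ on $\mathcal A$. For $\sigma\in[0,1]$ set

$$M_\sigma=(1-\sigma)Q_\delta+\sigma I,\qquad\tilde G_\sigma=(1-\sigma+\sigma\kappa)\big((1-\sigma)\tilde Q+\sigma I\big)^{-1}H^T.$$

If $\tilde Q$ were equal to $Q_\delta$, then $\mathcal D(M_\sigma,\tilde G_\sigma)$ would be a convex combination of the left sides of (7.2) and (7.1). So for a close enough approximation there is $c>0$ such that, on $\mathcal A$,

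$$\mathcal D(M_\sigma,\tilde G_\sigma)\le-(1-\sigma)H^TH-cI,\qquad|\tilde G_0-G_\delta|\le\kappa_0.\tag{7.7}$$

Note that $\tilde G_1=\kappa H^T$ everywhere.

*Step 2: factoring the gains through $k$ variables.* We construct smooth functions $\psi(v,\theta)\in\mathbb R^k$ and $B_\sigma(v,\theta)\in\mathbb R^{d\times k}$ of period one in $\theta$. The functions $B_\sigma$, $D_v\psi$ and all their derivatives will be bounded. Writing

$$n=D_v\psi\,H^T,\qquad\mathsf G_\sigma=\kappa_0H^T+B_\sigma n,$$

we require:

- **(a)** $\int_0^1\mathsf G_\sigma\,d\theta=\tilde G_\sigma$;
- **(b)** $B_1$ and $\mathsf G_1$ do not depend on $v$;
- **(c)** $\int\!\int_0^1|Q_\delta^{1/2}(\mathsf G_0-G_\delta)|^2\,d\theta\,d\mu\le C_0\nu$.

If $k=d_x$, take $\psi=Hv$ and $B_\sigma=\tilde G_\sigma-\kappa_0H^T$. Neither depends on $\theta$, and (c) holds for small $\kappa_0$.

Otherwise $k=d_u$, and the field $P_\delta^{1/2}P^{1/2}H^T$ has rank at most $k$. Approximate it in $L^2(\mu)$ by

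$$G^\flat=\sum_j\chi_jU_jV_j.$$

Here the sum is finite, $U_j\in\mathbb R^{d\times k}$ and $V_j\in\mathbb R^{k\times d_x}$ are constant, and the $\chi_j$ are smooth cutoffs with disjoint compact supports. This is possible by approximation with simple functions and inner regularity of $\mu$. Choose $\phi\in C_c^\infty(\mathbb R^d;\mathbb R^k)$ equal to $V_jHv$ near the support of each $\chi_j$. Put

$$\Lambda_\sigma=\tilde G_\sigma-(1-\sigma)G^\flat-\kappa_0H^T.$$

We have $Q_\delta^{1/2}(G_\delta-P_\delta^{1/2}P^{1/2}H^T)=(P_\delta^{1/2}-P^{1/2})H^T$. Hence, for small $\kappa_0$ and a close approximation,

$$\|Q_\delta^{1/2}\Lambda_0\|_{L^2(\mu)}\le2\nu,\qquad\|Q_\delta^{1/2}G^\flat\|_{L^2(\mu)}\le C_0.$$

We apply $G^\flat$ for most of each period, and apply the columns of $\Lambda_\sigma$ one at a time in the remainder. Choose smooth periodic functions $\omega_0,\dots,\omega_{d_x}$ of mean one, with disjoint supports, such that

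$$\int_0^1(\omega_0-1)^2\le\nu,\qquad\int_0^1\omega_i^2\le C_0/\nu\quad(i\ge1).$$

Choose periodic cutoffs $\tilde\omega_i$ with disjoint supports, equal to one on the support of $\omega_i$. Let $p_1,\dots,p_{d_x}$ be the standard basis of $\mathbb R^{d_x}$, and let $p_0\in\mathbb R^k$ be a unit vector. Set

$$\psi=\tilde\omega_0\phi+\sum_{i\ge1}\tilde\omega_i\,x_i\,p_0,\qquad B_\sigma=(1-\sigma)\omega_0\sum_j\chi_jU_j+\sum_{i\ge1}\omega_i\Lambda_\sigma p_ip_0^T.$$

Then

$$\mathsf G_\sigma-\tilde G_\sigma=(1-\sigma)(\omega_0-1)G^\flat+\sum_{i\ge1}(\omega_i-1)\Lambda_\sigma p_ip_i^T.$$

This gives (a). It gives (b) because $\Lambda_1$ is constant. It gives (c) with the bound $C_0(\nu+\nu^2/\nu)$.

*Step 3: the model.* Let $\Omega$ be large, and set $\beta=\Omega^4$ and $\theta=\Omega t$. From now on, constants $C,c$ and the symbol $O(\cdot)$ may depend on Steps 1 and 2, but not on $\Omega$ or $\gamma$. Constants $C_\Omega$ may also depend on $\Omega$.

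Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$\sigma(\rho)=\chi(2+\Omega^{-5}\log\rho).$$

The model has state $u=(\hat v,w)\in\mathbb R^d\times\mathbb R^k$ and gain $K=\kappa_0H^T$. We define its vector field in the coordinates $\hat v$ and $q=w+\psi(\hat v,\Omega t)/\kappa_0$ by

$$\dot{\hat v}=F(\hat v)+\beta B_{\sigma(|q|)}(\hat v,\Omega t)\,q,\qquad\dot q=-\beta q.\tag{7.8}$$

In the coordinates $(\hat v,w)$ this field is smooth and has linear growth. The manifold $\{q=0\}$ attracts exponentially and carries the true dynamics.

Now run the filter (3.1), and put $e=\hat v-v$ and $X=(e,q)$. Itô's formula gives

$$dX=b_{\sigma(|q|)}(X)\,dt+\gamma\begin{pmatrix}\kappa_0H^T\\ n(v+e,\theta)\end{pmatrix}dW+O(\gamma^2)\,dt,$$

where

$$b_\sigma(X)=\begin{pmatrix}F(v+e)-F(v)-\kappa_0H^THe+\beta B_\sigma(v+e,\theta)q\\ -\beta q-n(v+e,\theta)He\end{pmatrix}.$$

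*Step 4: stability for frozen $\sigma$.* For $\sigma<1$, let $b_\sigma^\circ$ be the linearization of $b_\sigma$ at $X=0$, and let $\mathsf F(e)=Ae$. For $\sigma=1$, let $b_1^\circ=b_1$ and $\mathsf F(e)=F(v+e)-F(v)$.

By (a) there is a smooth periodic $Y_\sigma$ with $\partial_\theta Y_\sigma=\mathsf G_\sigma-\tilde G_\sigma$. With coefficients evaluated at $(v(t),\Omega t)$, define

$$e_\sigma=(I+\Omega^{-1}Y_\sigma H)(e+B_\sigma q),\qquad V_\sigma=e_\sigma^TM_\sigma e_\sigma+|q|^2.$$

For large $\Omega$ we have $c|X|^2\le V_\sigma\le C|X|^2$, and

$$e_\sigma-e=O(|q|+|X|/\Omega).\tag{7.9}$$

Along $\dot X=b_\sigma^\circ(X)$ the terms of order $\beta$ cancel. Using (b) when $\sigma=1$, we find

$$\frac d{dt}(e+B_\sigma q)=\mathsf F(e)-\mathsf G_\sigma He+O(\Omega|q|).$$

The factor containing $Y_\sigma$ replaces $\mathsf G_\sigma$ by its mean:

$$\dot e_\sigma=\mathsf F(e_\sigma)-\tilde G_\sigma He_\sigma+O(|X|/\Omega+\Omega|q|).\tag{7.10}$$

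Apply (7.7) if $\sigma<1$, and (2.2) if $\sigma=1$. For large $\Omega$, and after decreasing $c$,

$$\begin{aligned}\dot V_\sigma&\le-c|e_\sigma|^2+C|X|\big(|X|/\Omega+\Omega|q|\big)-2\beta|q|^2\\&\le-c|X|^2-\beta|q|^2.\end{aligned}\tag{7.11}$$

*Step 5: global stability.* Put $V=V_{\sigma(|X|)}$. The function $\sigma$ vanishes near zero, and $|\rho\sigma'|+|\rho^2\sigma''|\le C\Omega^{-5}$. So $V$ is $C^2$ in $X$, with $|\nabla V|\le C|X|$ and $|\nabla^2V|\le C$.

The derivative of $V$ along $b_{\sigma(|q|)}$ differs from the left side of (7.11), taken at $\sigma=\sigma(|X|)$, for three reasons.

- The drift uses $\sigma(|q|)$. However, $|b_{\sigma(|q|)}-b_{\sigma(|X|)}|\le C\beta\Omega^{-5}|q|\log(|X|/|q|)\le C|X|/\Omega$.
- The drift was linearized when $\sigma(|X|)<1$. In that case $|X|\le e^{-\Omega^5}$, so $|b_\sigma-b_\sigma^\circ|\le C\beta|X|^2\le C|X|/\Omega$.
- The index $\sigma(|X|)$ varies. Since $|b_\sigma|\le C\beta|X|$, this contributes at most $C\beta\Omega^{-5}|X|^2$.

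Each effect on $\dot V$ is $O(|X|^2/\Omega)$. For large $\Omega$, the generator $\mathcal L$ of $(t,X)$ given $v(0)$ therefore satisfies

$$\mathcal LV\le-c|X|^2-\beta|q|^2+C\gamma^2,\qquad\mathcal LV^2\le-cV^2+C\gamma^4.$$

The initial value $X(0)$ is bounded. Consequently

$$\mathbb E|X(t)|^4\le C(e^{-ct}+\gamma^4),\qquad\|q\|_*\le C\gamma/\Omega^2.\tag{7.12}$$

In particular the model is regular.

*Step 6: comparison with the benchmark.* Let $Z=e_0-\gamma\eta$. For all $X$ we have $|b_{\sigma(|q|)}-b_0^\circ|\le C_\Omega|X|^2$. Hence (7.5) and (7.10) give

$$dZ=(A-\tilde G_0H)Z\,dt+\gamma(\mathsf G_0-G_\delta)\,dW+r_1\,dt+\gamma r_2\,dW,$$

where

$$|r_1|\le\gamma\kappa_0|\eta|+C(|X|/\Omega+\Omega|q|)+C_\Omega(|X|^2+\gamma^2),\qquad|r_2|\le C(\Omega^{-1}+|X|).$$

By (7.12), $\|r_1\|_*+\gamma\|r_2\|_*\le\gamma(C_\delta\kappa_0+C/\Omega+C_\Omega\gamma)$.

Since $|\tilde G_0|\le C_0$ on $\mathcal A$, inequality (7.1) implies $\mathcal D(I,\tilde G_0)\le C_0H^TH-\alpha I$. By (7.7) there is then $\lambda>0$, independent of $\delta$, with

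$$\mathcal D(Q_\delta+\lambda I,\tilde G_0)\le-\lambda\alpha I.$$

Also $Q_\delta+\lambda I\le C_0Q_\delta$. Apply Itô's formula to $Z^T(Q_\delta+\lambda I)Z$, and use (c) and $v(t)\sim\mu$. This gives

$$\|Z\|_*^2\le C_0\nu\gamma^2+C_\delta\big(\|r_1\|_*^2+\gamma^2\|r_2\|_*^2\big).$$

During a forecast, $q$ decays like $e^{-\beta s}$. The coupling term in (7.8) therefore has time integral at most $C|q(t)|$. Gronwall's inequality and Taylor's theorem give

$$|\hat x(t,s)-x(t+s)-HD\Phi_s(v(t))e(t)|\le C\big(|q(t)|+|e(t)|^2\big),\qquad0\le s\le\tau.$$

Together with (7.9) and (7.12), these bounds yield

$$\|\hat x-x_\delta\|_*\le\gamma\big(C_0\sqrt\nu+C_\delta\kappa_0+C/\Omega+C_\Omega\gamma\big).$$

Choose $\kappa_0$ small, then $\Omega$ large, and then $\gamma$ small. $\square$

### 7.3. Proof of the Sufficiency Theorem

**Lemma 7.3.** *The Bayes filter satisfies*

$$\liminf_{\gamma\to0}\ \liminf_{T\to\infty}\ \frac1{\gamma^2T}\int_0^T\mathbb E|x(t)-\pi(t,0)|^2dt\ge2h.$$

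*Proof.* By Duncan's theorem [12], the integral equals $2\gamma^2$ times the mutual information $\mathsf I_T$ between $v(0)$ and $z|_{[0,T]}$.

Given $\varepsilon>0$, choose a finite partition $\mathcal P$ of $\mathbb R^d$ with $\mu$-null boundaries whose entropy under $\Phi_1$ is at least $h-\varepsilon$. Guess the cell of $v(j)$ by the cell of $\bar v(j)$. By (3.4), the limit superior in $j$ of the error probability tends to zero with $\gamma$.

By Fano's inequality [11], for small $\gamma$ and large $j$ the cell of $v(j)$ has conditional entropy at most $\varepsilon$ given $z|_{[0,j]}$. The cells of $v(1),\dots,v(m)$ have joint entropy at least $m(h-\varepsilon)$. Subadditivity of conditional entropy now gives $\liminf\mathsf I_T/T\ge h-2\varepsilon$. $\square$

Call a process that depends on $\delta$ and $\gamma$ *negligible* if $\lim_{\delta\to0}\limsup_{\gamma\to0}\|\cdot\|_*=0$.

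**Lemma 7.4.** *The process $(\pi-x_\delta)/\gamma$ is negligible.*

*Proof.* Take $\hat x$ from Lemma 7.2. Then $(\hat x-x_\delta)/\gamma$ is negligible, and hence so is its conditional expectation

$$(\hat x-\pi)/\gamma-\mathbb E_t\big[HD\Phi_s(v(t))\eta(t)\big].\tag{7.13}$$

It therefore suffices to show that the second term in (7.13) is negligible.

First take $\varrho=\delta_0$. By Lemma 7.2 and (7.6), the scaled time average of the left side of (3.2) is at most $2h+o(1)$, as $\gamma\to0$ and then $\delta\to0$. By Lemma 7.3, that of the first term on the right is at least $2h-o(1)$. So $(\hat x(t,0)-\pi(t,0))/\gamma$ is negligible. By (7.13), $\mathbb E_t[H\eta(t)]$ is negligible too.

For general $s$, put $J_s(v)=HD\Phi_s(v)G_\delta(v)$. Apply variation of constants in (7.5), with propagator $D\Phi$. The stochastic integral has zero conditional mean, so

$$\mathbb E_t[HD\Phi_s\eta(t)]=\mathbb E_t[H\eta(t+s)]+\int_t^{t+s}\mathbb E_t\big[J_{t+s-t'}(v(t'))H\eta(t')\big]\,dt'.$$

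The first term is negligible by the tower property.

Extend $J$ to a uniformly continuous function on $[0,\tau]\times\mathbb R^d$, bounded by $C_0$ and with bounded modulus of continuity $\varpi$. Since $\bar v(t')$ is a function of the data up to time $t'$,

$$\big|\mathbb E_{t'}[J_{t+s-t'}(v(t'))H\eta(t')]\big|\le C_0\big|\mathbb E_{t'}H\eta(t')\big|+\mathbb E_{t'}\big[\varpi(|v(t')-\bar v(t')|)\,|\eta(t')|\big].$$

The first term on the right is negligible. For fixed $\delta$, the second tends to zero in $\|\cdot\|_*$ as $\gamma\to0$, by (3.4) and the fourth moment of $\eta$. The tower property and the Cauchy–Schwarz inequality show that the integral is negligible. $\square$

Theorem 4.1 follows from Lemmas 7.2 and 7.4 by the triangle inequality, on taking $\delta$ small. $\square$

### 7.4. Proof of the Necessity Theorem

Put $N=d_x+d_r$ and $L=1+\ell+\tau$. Fix $\delta$ and $\varepsilon<\infty$. Suppose that a regular family satisfies

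$$\|\hat x-x_\delta\|_*^2<\varepsilon\gamma^2\tag{7.14}$$

along a sequence $\gamma\to0$. By Lemma 7.4, this holds for some $\delta,\varepsilon$ if $\mathcal E(d_r)<\infty$. It holds with $\delta$ and $\varepsilon$ arbitrarily small if $\mathcal E(d_r)=0$.

*Step 1: a limiting model.* Let $Y=(\hat x-x_\delta)/\gamma$. For each $\gamma$ in the sequence, (7.14) provides a time window of length $L$ on which

$$\iint\mathbb E|Y|^2\,\varrho(ds)\,dt\le L\varepsilon.$$

Translate this window to $[0,L]$. By regularity we may pass to a subsequence along which $K_\gamma\to K$, the translated fields converge in $C^1_{\rm loc}$ to a field $f$ of linear growth, and $(\hat u(0),v(0))$ converges in law. By Skorokhod's theorem we may assume that the last convergence is almost sure. The noise on the window is independent of these initial values, and we take it to be one fixed Brownian motion $W$.

The filter paths then converge uniformly to a solution of $\dot u=f(u,t)+K(x-Hu)$. The forecast errors tend to zero in mean square. Hence, almost surely, $H\Phi^f_{t+s,t}(u(t))=x(t+s)$ for $dt\,\varrho(ds)$-a.e. $(t,s)$. Since $0$ lies in the support of $\varrho$, continuity gives

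$$Hu(t)=x(t),\qquad\dot u=f(u,t),\qquad0\le t\le L.\tag{7.15}$$

*Step 2: the response to noise.* Let $\Psi$ be the propagator of $Df-KH$ along $u$. Let $\Psi_\delta$ be the propagator of $A-G_\delta H$ along $v$. For $t'\le t$ define

$$a(t,s,t')=HD\Phi^f_{t+s,t}(u(t))\Psi(t,t')K,\qquad a_\delta(t,s,t')=HD\Phi_s(v(t))\Psi_\delta(t,t')G_\delta(v(t')).$$

Run the window a second time from the same initial values, with independent noise $W'$, to obtain $Y'$. The value $\eta(0)$ cancels in $Y-Y'$. The difference of the two filters, divided by $\gamma$, solves a linear equation with forcing $K_\gamma\,d(W-W')$. Its coefficient converges uniformly to $Df(u(t),t)-KH$. Thus, in probability,

$$Y-Y'\longrightarrow\int_0^t(a-a_\delta)(t,s,t')\,d(W-W')(t').$$

Put $\Theta(t')=\int_{t'}^L\!\int|(a-a_\delta)(t,s,t')|^2\varrho(ds)\,dt$. Fatou's lemma and the Itô isometry give $\int_0^L\mathbb E\Theta\le2L\varepsilon$. We may therefore fix a deterministic $t_1\in[0,1]$ such that

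$$\Xi=\Theta(t_1)+\int_0^L\Theta(t')\,dt'\quad\text{satisfies}\quad\mathbb E\,\Xi\le4L\varepsilon.\tag{7.16}$$

*Step 3: counting directions.* Let $\mathcal S\subset\mathbb R^N\times\mathbb R^d$ be the common zero set of the $C^1$ functions

$$(u,v)\mapsto H\Phi^f_{t,t_1}(u)-H\Phi_{t-t_1}(v),\qquad t_1\le t\le t_1+\ell+\tau.$$

At a point of $\mathcal S$, let $\mathcal N$ be the common kernel of their differentials. Choose $N+d-\dim\mathcal N$ scalar components with independent differentials. By the implicit function theorem, $\mathcal S$ is locally contained in a $C^1$ manifold of dimension $\dim\mathcal N$.

The points of $\mathcal S$ with $\dim\mathcal N<d_\mu$ are therefore covered by countably many compact pieces of manifolds of dimension less than $d_\mu$. By the definition of $d_\mu$, their projection to $\mathbb R^d$ is $\mu$-null. By (7.15) we have $(u(t_1),v(t_1))\in\mathcal S$, and $v(t_1)\sim\mu$. So $\dim\mathcal N\ge d_\mu$ at this point, almost surely.

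By Assumption 3, the projection $\mathcal N\to\mathbb R^N$ is injective. Hence $j:=N-d_\mu\ge0$, which proves the first claim of the theorem. Moreover, the space

$$\mathcal K=\{\zeta\in\mathbb R^{d_x}:(K\zeta,\xi)\in\mathcal N\text{ for some }\xi\}$$

has dimension at least $d_x-j$. It remains to show that $\mathcal E(d_r)=0$ implies $k_*\le j$. Since $k_*\le d_x$, we may assume $j<d_x$.

*Step 4: a test input.* Take a unit vector $\zeta\in\mathcal K$ and its partner $\xi$. Let $w(t)$ and $\xi(t)$ solve the linearizations of $\dot u=f$ and $\dot v=F$, starting from $K\zeta$ and $\xi$ at time $t_1$. By the definition of $\mathcal N$, they have a common output $o(t)=Hw(t)=H\xi(t)$.

We test both response kernels on an impulse $\zeta$ followed by the signal $o$. For $t\in[t_1,t_1+\ell]$, define

$$\mathcal Ta(t,s)=a(t,s,t_1)\zeta+\int_{t_1}^ta(t,s,t')\,o(t')\,dt'.$$

We have $\dot w=(Df-KH)w+Ko$ and $\dot\xi=(A-G_\delta H)\xi+G_\delta o$. Put $\Delta=G_\delta(v(t_1))\zeta-\xi$. Variation of constants gives

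$$\mathcal Ta(t,s)=o(t+s),\qquad\mathcal Ta_\delta(t,s)=o(t+s)+HD\Phi_s(v(t))\Psi_\delta(t,t_1)\Delta.$$

Let $c_\delta(v)$ be the least eigenvalue of the quadratic form

$$\Delta\mapsto\int_0^\ell\!\!\int|HD\Phi_s(\Phi_tv)\Psi_\delta(t,0)\Delta|^2\,\varrho(ds)\,dt,$$

where $\Psi_\delta$ is taken along the orbit of $v$. Subtract the two identities, and use the Cauchy–Schwarz inequality and $|o|\le C_0|\xi|\le C_0(1+|\Delta|)$. This gives

$$c_\delta(v(t_1))\,|\Delta|^2\le C_0\,\Xi\,(1+|\Delta|^2).\tag{7.17}$$

The constant here does not depend on the model.

Since $H\xi=HK\zeta$, we have $H\Delta=(S_\delta(v(t_1))-HK)\zeta$, where $S_\delta=HP_\delta H^T$. Let $\mathsf s(v)$ be the $(j+1)$-th largest singular value of $S_\delta(v)-HK$. By the min-max principle, some unit $\zeta\in\mathcal K$ has $|\Delta|\ge\mathsf s(v(t_1))$. Hence (7.16) and (7.17) give

$$\int c_\delta\,\frac{\mathsf s^2}{1+\mathsf s^2}\,d\mu\le C_0\,\varepsilon.\tag{7.18}$$

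*Step 5: passing to the limit.* As $\delta\to0$, the gain $G_\delta$ converges boundedly at every point of $\mathcal A$. So $\Psi_\delta\to\Psi_0$ and $c_\delta\to c_0$ pointwise.

Suppose the limiting quadratic form vanishes at $\Delta$. Then $H\Psi_0(t,0)\Delta=0$ on $[0,\ell]$, so the gain term vanishes and $\Psi_0(t,0)\Delta=D\Phi_t\Delta$. By Assumption 3, $\Delta=0$. Thus $c_0>0$ almost everywhere.

Now let $\mathcal E(d_r)=0$, and send $\delta,\varepsilon\to0$, with the gain $K$ varying. By (7.18), $\mathsf s\to0$ in $\mu$-measure. The matrices $HK$ may be unbounded, so we normalize them:

$$[L_1\ L_2]=\big(I+HK(HK)^T\big)^{-1/2}\,[\,I\ \ HK\,].$$

This matrix has orthonormal rows, and the $(j+1)$-th singular value of $L_1S_\delta-L_2$ is at most $\mathsf s$. A subsequential limit still has orthonormal rows. It satisfies $\operatorname{rank}(L_1S-L_2)\le j$ almost everywhere. Hence $k_*\le j$. $\square$

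### 7.5. Proof of Theorem 4.3

We use two standard facts about the time-one map. To apply them, cut off $F$ away from $\mathcal A$ and regard it as a vector field on a compact manifold.

- **(P1)** [6] Almost every $v$ is the centre of a closed local unstable disc $\mathcal W(v)$ of dimension $d_u$. Its tangent vectors contract exponentially in backward time, uniformly over the disc. The size of the disc and the contraction constants are uniform on some set of positive measure. The global unstable manifolds $\mathcal W^u(v)$ are equal or disjoint, and the flow permutes them.
- **(P2)** [18, Theorem A and Corollary 6.1.4] Under Assumption 2, the conditional measures of $\mu$ on unstable manifolds are equivalent to leaf volume. In particular $\mathcal W^u(v)\subset\mathcal A$ for a.e. $v$.

*The upper bound on $k_*$.* Take $L_1=I$ and $L_2=0$ in (2.4), and note that $\operatorname{rank}S\le\min(d_x,d_u)$.

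*The bound $k_*\ge1$.* If $k_*=0$, then $[L_1\ L_2]=L_1[I\ S(v)]$ almost everywhere. So $L_1$ is invertible and $S$ is constant. Since $\operatorname{tr}S=2h>0$, some diagonal entry satisfies $S_{ii}=c^2$ with $c>0$.

Fix a typical $v$. On $\mathcal W(v)$ consider the continuous Riemannian metrics

$$g_t(\xi)=\int_{-\infty}^t|HD\Phi_{t'}\xi|^2dt',\qquad t=0,1,2,\dots$$

They increase with $t$, and (7.4) gives $g_t(\xi)\ge C_0^{-1}|D\Phi_t\xi|^2$. By (2.3), the squared $g_t$-norm of the differential of $x_i\circ\Phi_t$ is $S_{ii}\circ\Phi_t$. By (P2) this equals $c^2$ almost everywhere on the disc, and by continuity it equals $c^2$ everywhere.

Follow a $g_t$-gradient curve of $x_i\circ\Phi_t$ from $v$; such a curve exists by Peano's theorem. The function increases at rate $c$ per unit length. The curve therefore reaches $\partial\mathcal W(v)$ within $g_t$-length $\operatorname{diam}(\mathcal A)/c$.

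Let $t\to\infty$. The Arzelà–Ascoli theorem and lower semicontinuity of length give a single rectifiable curve from $v$ to $\partial\mathcal W(v)$ that obeys this length bound for every $t$. Parametrize it by Euclidean arclength. By monotone convergence, the supremum over $t$ of its $g_t$-speed is integrable. So it has nontrivial initial arcs whose images under all the $\Phi_t$ have arbitrarily small Euclidean length.

The orbit of $v$ visits the uniformity set in (P1) infinitely often. At those times the image of a short enough arc lies in $\mathcal W(\Phi_tv)$. Backward contraction then forces the arc to have length zero, which is a contradiction.

*The nondegenerate case.* Let $m=\min(d_x,d_u)$, and let $L_1,L_2$ attain (2.4). Nondegeneracy, applied to minors, shows that $R=L_1S'-L_2$ has rank at most $k_*$ for every symmetric $S'$ of rank at most $m$.

Start from $S'=0$. The matrix $[L_1\ R]$ always has full rank. So if $R$ is singular, there is a vector $p$ with $L_1p\notin\operatorname{ran}R$ and $p\notin\operatorname{ran}R^T$, because each condition excludes only a proper subspace. Replacing $S'$ by $S'+pp^T$ raises the rank of $R$ by one. After at most $m$ steps the rank is at least $m$. Hence $k_*\ge m$.

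*The bound on $d_\mu$.* Suppose that $\mu(B)>0$ and that $B$ has finite $(d_u+1)$-dimensional Hausdorff measure. Since $h>0$, the vector $F(v)$ is nonzero almost everywhere, and by recurrence it does not lie in $E^u(v)$.

By (P2), ergodicity and Fubini's theorem, $B$ meets the weak unstable manifold $\bigcup_t\mathcal W^u(\Phi_tv)$ in positive $(d_u+1)$-dimensional measure, for a.e. $v$. Distinct weak unstable manifolds are disjoint, so countably many of them carry $\mu$. Hence $\mu(\Phi_{[0,1]}D)>0$ for some compact disc $D$ in an unstable manifold.

The backward images of $\Phi_{[0,1]}D$ all have the same measure. A subsequence of them converges in the Hausdorff metric to an orbit segment, and that segment therefore has positive measure. By ergodicity, $\mu$ is carried by a periodic orbit or an equilibrium. Such a measure has zero entropy [16], which contradicts $h>0$. $\square$
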